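\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Sharp Memory Threshold for Finite-Window Control\\ under Infinite-Order Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how slowly the memory of a disturbance may fade if finite-window controllers are to remain near optimal for every plant it drives. The disturbance is an infinite-order chain whose transition density has a bounded, uniformly continuous logarithm. Let $h_k$ be the largest squared Hellinger distance between the transition laws at two pasts that share their last $k$ symbols, and let $\kappa=\limsup_k kh_k$. If $\kappa<1$, the noise filter forgets its prior in expected total variation at a polynomial rate, uniformly over plants, policies and priors. Optimal policies of the window model of length $N$ then have polynomially small discounted loss, for bounded costs and uniformly in the time at which they take over. No contraction or observation nondegeneracy condition is needed. The constant $1$ is best possible. For every $\kappa_0>1$ we construct a strictly positive finite-alphabet chain with $\kappa\le\kappa_0$ and a unique stationary law, and a finite plant, for which the loss of every window controller is bounded below independently of the window length. The case $\kappa=1$ is left open.
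\end{abstract}

\section{Introduction}
A common response to temporally correlated noise is to let the controller use its last $N$ states and actions. This paper asks which decay rates of the noise memory guarantee that the approach works, and finds the critical rate together with its constant.

We use the model of Leon and Kara \cite{LK}. The state evolves as
\[
x_{n+1}=f(x_n,u_n,w_n),\qquad n\ge0,
\]
where states, actions and noise values lie in standard Borel spaces $\mathbb X,\mathbb U,\mathbb W$ and $f$ is measurable. The noise $(w_n)_{n\in\mathbb Z}$ is stationary and independent of $x_0$. Given its past $\bar w_n=(\dots,w_{n-1},w_n)$, the next symbol has law $\K(\cdot\mid\bar w_n)$. A policy chooses $u_n$, possibly at random, from the history $I_n=(x_{[0:n]},u_{[0:n-1]})$. A \emph{window controller of length $N$} may use only $n$ and
\[
I_n^N=(x_{[n-N:n]},u_{[n-N:n-1]}).
\]

Fix a bounded measurable cost $c$ and a discount factor $\beta\in(0,1)$. If $\gamma^0$ is used before time $n$ and $\gamma$ from time $n$ on, put $J_n(\gamma^0,\gamma)=\E\sum_{t\ge n}\beta^{t-n}c(x_t,u_t)$. The loss of a window controller $\phi$ is
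\begin{equation}\label{loss}
\mathcal L_N(\phi)=\sup_{n\ge N}\ \sup_{\gamma^0,\gamma}\ \bigl\{J_n(\gamma^0,\phi)-J_n(\gamma^0,\gamma)\bigr\}.
\end{equation}
The criterion in \cite{LK} takes $n=N$. We allow every takeover time, because at $n=N$ the window still holds the entire history.

For two pasts $a,b$ we write $a\sim_k b$ if their last $k$ symbols agree, and $aw$ denotes $a$ followed by $w$. The following assumption is in force throughout.

\begin{assumption}\label{reg}
The kernel has the form $\K(dw\mid a)=g(w\mid a)\lambda(dw)$ with $g>0$ measurable, and the variations
\[
r_k=\sup_{a\sim_kb}\ \sup_w\ \log\frac{g(w\mid a)}{g(w\mid b)}
\]
satisfy $r_0<\infty$ and $r_k\to0$.
\end{assumption}

For finite $\mathbb W$, this says that $g$ is strictly positive and continuous. We take $\lambda=\K(\cdot\mid a_0)$ for a fixed past $a_0$, so that $e^{-r_0}\le g\le e^{r_0}$. The memory of the noise is measured by
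\begin{equation}\label{kappa}
h_k=\sup_{a\sim_kb}\Bigl(1-\int\sqrt{g(w\mid a)g(w\mid b)}\,\lambda(dw)\Bigr),
\qquad \kappa=\limsup_{k\to\infty}kh_k .
\end{equation}
Since $h_k\le1-1/\cosh(r_k/2)\le r_k^2/8$, square summable variations give $\kappa=0$, and $\limsup\sqrt k\,r_k<2\sqrt2$ gives $\kappa<1$.

We write $\|\cdot\|$ for the total variation norm, so two probability measures are at distance at most $2$. With $D$ denoting relative entropy, Pinsker's inequality reads $\|P-Q\|\le\sqrt{2D(P\|Q)}$.

\subsection{Literature Review}
Kara and Y\"uksel \cite{KY23} bound the loss of window policies in partially observed control by an expected filter error. Leon and Kara \cite{LK} carry this program over to infinite-order noise. They obtain a filter error of order $\sqrt N\rho^{\sqrt N}$, for some $\rho<1$, when the sensitivity of $\K$ to the past decays exponentially and its total is small. Their argument combines a contraction with the factor $2$ lost in a Bayes update, as in \cite{MY}. Under Assumption~\ref{reg}, their hypothesis implies $\kappa=0$. Their result is not contained in ours, since it needs no density and gives a faster rate where it applies.

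The general theory of conditional ergodicity \cite{vH,TvH} assumes nondegenerate observations. A state transition, however, can reveal some features of the noise exactly. For such observations, Blackwell's example \cite{Bl} shows that mixing alone does not give filter stability: take i.i.d.\ fair bits $\sigma_t$ and observe $\sigma_t\oplus\sigma_{t-1}$. The chain $(\sigma_t,\sigma_t\oplus\sigma_{t-1})$ has $h_k=0$ for $k\ge1$, so Assumption~\ref{reg} cannot simply be dropped. Rebeschini and van Handel \cite{RvH} found a phase transition in a noisy, spatially infinite version of this example. Our counterexample also starts from Blackwell's, but it has a finite alphabet and uses long memory in place of space.

Noiseless observations of infinite-order chains have been studied as factors of $g$-measures. Forgetting along every observation sequence holds for summable variations \cite{Ve,Pi}. Johansson, \"Oberg and Pollicott \cite{JOP19} extend this to Berbee's condition $\sum_n\exp(-r_1-\dots-r_n)=\infty$ \cite{Be}, which allows $r_k=1/k$. This is the weakest hypothesis of its kind that we know for arbitrary one-symbol observations. They also show that the pathwise conclusion can fail when $r_k=O(1/k)$. Control requires only an expected error, and we show that its threshold lies at the much slower scale $r_k\asymp k^{-1/2}$.

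That scale is familiar for chains \emph{without} observations. The stationary law is unique if $\sum r_k^2<\infty$ \cite{JO}, if $r_k=o(k^{-1/2})$ \cite{JOP12}, and if $\limsup\sqrt k\,r_k<2$ \cite{BCJO}. Mixing rates for nonsummable variations are given in \cite{GT}. These works couple two copies of the chain block by block. They do not treat filters, where each new observation reweights the whole past.

\subsection{Contributions}
Under Assumption~\ref{reg}, we show that the threshold is $\kappa=1$ in the following sense.
\begin{itemize}
\item If $\kappa<1$, there is $\theta>0$, depending only on $\K$, such that the expected filter error is at most $5N^{-\theta}$ for every plant, policy and prior (Theorem~\ref{stab}). Whenever the window model admits an optimal selector, as it does for finite $\mathbb U$, that selector has loss $O(N^{-\theta})$ (Theorem~\ref{ctrl}).
\item For every $\kappa_0>1$ there are a finite-alphabet noise with $\kappa\le\kappa_0$ and a finite plant for which neither the filter error nor the loss tends to zero, however the window controller is designed (Theorem~\ref{fail}).
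\end{itemize}
The second statement concerns the worst kernel in the class. We do not claim that every kernel with $\kappa>1$ fails.

Section~\ref{sec:stab} proves stability. The main idea is to merge two filters at a random time, by continuing the noise with the average of their transition laws. The merged systems have identical futures, and for $\kappa<1$ the modification is almost undetectable. The moment estimate behind this adapts an argument of Kahane and Peyri\`ere \cite{KP} for multiplicative cascades. Section~\ref{sec:ctrl} derives the control bound.

Section~\ref{sec:fail} builds an error-correcting code into the noise kernel. The construction draws on tree and anytime codes \cite{Sc,SM} and on convolutional hashing \cite{MNT}. The two thresholds coincide for a simple reason: a decoding error can occur at any of $n$ positions, and each escapes detection with probability about $n^{-\kappa}$. The same balance governs inverse-square percolation \cite{AN}. Section~\ref{sec:learn} records the consequence for learning.

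\section{Stability of the Noise Filter}\label{sec:stab}

\subsection{Sensors and the Filter Error}
It is convenient to replace the plant and the policy by a single object. A \emph{sensor} is a sequence of kernels $O_t(dy_t\mid y_{[1:t-1]},w_t)$, $t\ge1$, with values in standard Borel spaces. Given a prior $\mu$ on pasts, $P^\mu$ is the law under which $\bar w_0\sim\mu$, then $w_t\sim\K(\cdot\mid\bar w_{t-1})$ and $y_t\sim O_t$, successively for $t\ge1$.

Disintegrate
\[
\lambda(dw)\,O_t(dy_t\mid y_{[1:t-1]},w)=q_t(dy_t\mid y_{[1:t-1]})\,\lambda_t(dw\mid y_{[1:t]}).
\]
The conditional law $\pi_t^\mu$ of $\bar w_t$ given $y_{[1:t]}$ is then given by $\pi_0^\mu=\mu$ and
\begin{equation}\label{bayes}
\pi_t^\mu(B)\ \propto\ \iint\one_B(aw)\,g(w\mid a)\,\lambda_t(dw\mid y_{[1:t]})\,\pi^\mu_{t-1}(da).
\end{equation}
Since $g$ is bounded above and below, \eqref{bayes} is defined for every observation sequence. If we freeze $y_{[1:t]}$, the remaining kernels form a sensor, and the filter continues as the filter of that sensor with prior $\pi_t^\mu$. We call this \emph{restarting at time $t$}.

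Let $\|\mu-\nu\|_m$ be the distance between the marginals on the last $m$ symbols. For a given sensor put
\[
\Phi_{n,m}(\mu,\nu)=\E^\mu\|\pi_n^\mu-\pi_n^\nu\|_m .
\]
Let $e(n,m)\le2$ be the supremum of $\Phi_{n,m}$ over all sensors and all pairs of priors. Let $e_L(n,m)$ be the same supremum restricted to pairs with $\|\mu-\nu\|_L=0$.

We use two relative entropies of $P^\mu$ with respect to $P^\nu$. The first, $D_n=D_n(\mu,\nu)$, is between the laws of $w_{[1:n]}$. It does not change if $y_{[1:n]}$ is included, since the sensor is the same under both laws. The second, $D_t^Y$, is between the laws of $y_{[1:t]}$. It is nondecreasing in $t$, and $D_n^Y\le D_n$.

Let $\chi_k^2$ be the supremum of $\int(g(w|b)/g(w|a)-1)^2\,\K(dw|a)$ over $a\sim_kb$. Factoring $x-1=(\sqrt x-1)(\sqrt x+1)$ gives $\chi_k^2\le2(1+e^{r_k/2})^2h_k$. Throughout this section we assume $\kappa<1$. Hence, for some constant $A$,
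\begin{equation}\label{chi}
\limsup_k k\chi_k^2\le8\kappa,\qquad \chi_k^2\le\frac{A}{k+1}\quad(k\ge0).
\end{equation}

Fix $n,m,\nu$ and the sensor, and let $Z$ denote the last $m$ symbols of $\bar w_n$. For a finite signed measure $\Sigma$ on the values of $(y_{[1:n]},Z)$, with $y$-marginal $\Sigma_Y$, define
\[
[\Sigma]=\bigl\|\Sigma(dy,dz)-\Sigma_Y(dy)\,\pi_n^\nu(dz\mid y)\bigr\|.
\]
This is a seminorm, and
\begin{equation}\label{semi}
[\Sigma]\le2\|\Sigma\|,\qquad [P^\nu]=0,\qquad [P^\mu]=\Phi_{n,m}(\mu,\nu).
\end{equation}

\begin{lemma}\label{basic}
Let $n,m,L\ge1$ and $0\le t\le n$.
\begin{enumerate}
\item[(a)] $D_n\le A\log(3n)$. If $\|\mu-\nu\|_L=0$, then $D_n\le A\log(1+n/L)$.
\item[(b)] If $n\ge m$, then $\Phi_{n,m}(\mu,\nu)\le2\sqrt{2D_n}$.
\item[(c)] Suppose $\Sigma$ is obtained by running $\K$ and the sensor from time $t$ on, starting from a signed measure $\Sigma_t$ on $(\bar w_t,y_{[1:t]})$. Then $[\Sigma]\le\|\Sigma_t\|\,e(n-t,m)$. In particular, $e(n,m)$ is nonincreasing in $n$.
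\item[(d)] $\Phi_{n,m}(\mu,\nu)\le e(n-t,m)\,\E^\mu\|\pi_t^\mu-\pi_t^\nu\|_L+e_L(n-t,m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For point masses at $a\sim_Lb$, including $L=0$, the chain rule and the bound of relative entropy by $\chi^2$ give $D_n\le\sum_{k=L}^{L+n-1}\chi_k^2$. Coupling the priors and using joint convexity proves (a). Part (b) follows from \eqref{semi} and Pinsker's inequality.

For (c), suppose first that $\Sigma_t\ge0$. Restarting at time $t$ expresses $[\Sigma]$ as the integral, over $y_{[1:t]}$, of $\Phi_{n-t,m}(\Sigma_t(\cdot\mid y_{[1:t]}),\pi_t^\nu)$. This gives the bound, and the Jordan decomposition extends it to signed $\Sigma_t$.

For (d), restarting reduces the claim to $t=0$. Couple $a\sim\mu$ and $b\sim\nu$ so that $a\not\sim_Lb$ has probability $\frac12\|\mu-\nu\|_L$. Let $\mu'$ be the law of the past that equals $a$ if $a\sim_Lb$, and $b$ otherwise. Then $\|\mu'-\nu\|_L=0$ and $\|\mu-\mu'\|\le\|\mu-\nu\|_L$. Now apply (c) to the first term of $[P^\mu]\le[P^\mu-P^{\mu'}]+[P^{\mu'}]$.
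\end{proof}

\subsection{Merging Two Filters at a Hidden Time}
Fix a sensor and priors $\mu,\nu$. For $k\ge0$, define a modification $Q_k^\mu$ of $P^\mu$ as follows. Nothing changes up to time $k$. At that time a second past $b_k$ is drawn from $\pi_k^\nu$, independently of everything else given $y_{[1:k]}$. For $s>k$, the symbol $w_s$ is drawn from
\begin{equation}\label{mid}
\tfrac12\K(\cdot\mid\bar w_{s-1})+\tfrac12\K(\cdot\mid b_kw_{k+1}\cdots w_{s-1}),
\end{equation}
and the sensor is unchanged. Define $Q_k^\nu$ by exchanging $\mu$ and $\nu$.

Given $y_{[1:k]}$, the pair $(\bar w_k,b_k)$ has law $\pi_k^\mu\otimes\pi_k^\nu$ under $Q_k^\mu$, and law $\pi_k^\nu\otimes\pi_k^\mu$ under $Q_k^\nu$. The rule \eqref{mid} is symmetric in this pair. Therefore
\begin{equation}\label{same}
\text{$(w_s,y_s)_{s>k}$ has the same conditional law given $y_{[1:k]}$ under $Q_k^\mu$ and $Q_k^\nu$.}
\end{equation}
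We will show that a suitable mixture of the $Q_k^\mu$ over $k$ is close to $P^\mu$.

Enlarge $P^\mu$ by drawing $b_k$ at every time $k$, without using it. Let $\F_t=\sigma(\bar w_t,y_{[1:t]},b_{[0:t]})$. Up to time $t$, the likelihood ratio of $Q_k^\mu$ is the positive martingale
\[
R_k(t)=\prod_{s=k+1}^t(1+\xi_{k,s}),\qquad
\xi_{k,s}=\frac12\Bigl(\frac{g(w_s\mid b_kw_{k+1}\cdots w_{s-1})}{g(w_s\mid\bar w_{s-1})}-1\Bigr),
\]
with $R_k(t)=1$ for $t\le k$. If $s-k\ge j\ge1$, then
\begin{equation}\label{xi}
\E[\xi_{k,s}\mid\F_{s-1}]=0,\qquad
\E[\xi_{k,s}^2\mid\F_{s-1}]\le\tfrac14\chi_{j-1}^2,\qquad
|\xi_{k,s}|\le\tfrac12(e^{r_{j-1}}-1).
\end{equation}
For a finite interval $B$ of nonnegative integers, put $S_B(t)=|B|^{-1}\sum_{k\in B}R_k(t)$.

Choose $\kappa'\in(\kappa,1)$ and $p\in(1,3/2]$ with $p\kappa'<1$. For $s>\max B$ we have $S_B(s)/S_B(s-1)=1+\zeta$, where $\zeta$ is a convex combination of the $\xi_{k,s}$, $k\in B$, with $\F_{s-1}$-measurable weights. So $\zeta$ also satisfies \eqref{xi}, with $j=s-\max B$. By Taylor's formula, \eqref{chi} and $r_j\to0$, there is $j_0\ge1$ such that
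\[
\E[(1+\zeta)^v\mid\F_{s-1}]\le1+v(v-1)\kappa'/j\qquad\text{for } v\in\{p,2,6\},\ j\ge j_0.
\]
Consequently, for these $v$ and $t'\ge t\ge\max B+j_0$,
\begin{equation}\label{growth}
\E\Bigl[\Bigl(\frac{S_B(t')}{S_B(t)}\Bigr)^v\Bigm|\F_t\Bigr]
\le\Bigl(\frac{t'-\max B}{t-\max B}\Bigr)^{v(v-1)\kappa'} .
\end{equation}
The next lemma is where $\kappa<1$ is needed.

\begin{lemma}\label{moment}
There are an integer $M\ge2$ and $V<\infty$, depending only on $\K$, such that $\E\,S_B(\max B+\ell)^p\le V$ whenever $|B|=\ell\in\{j_0M^i:i\ge0\}$.
\end{lemma}
\begin{proof}
Let $V_\ell$ be the supremum of this moment over sensors, priors and intervals of length $\ell$. It is finite because the $\xi_{k,s}$ are bounded.

Let $\ell\ge j_0$. Split an interval $B$ of length $M\ell$ into consecutive intervals $B_1,\dots,B_M$ of length $\ell$. Put $T=\max B+M\ell$ and
\[
X_i=S_{B_i}(\max B_i+\ell),\qquad G_i=S_{B_i}(T)/X_i,
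\qquad\text{so that}\qquad S_B(T)=\frac1M\sum_iX_iG_i.
\]
As $T-\max B_i\le2M\ell$, inequality \eqref{growth} gives
\[
\E(X_iG_i)^p\le(2M)^{p(p-1)\kappa'}V_\ell,\qquad \E G_i^6\le(2M)^{30}.
\]
If $i'\ge i+2$, every element of $B_{i'}$ exceeds $\max B_i+\ell$. The martingale property then gives $\E X_iX_{i'}=1$. By H\"older's inequality and $p/(2-p)\le3$,
\[
\E(X_iG_iX_{i'}G_{i'})^{p/2}
\le(\E X_iX_{i'})^{p/2}\bigl(\E(G_iG_{i'})^{p/(2-p)}\bigr)^{(2-p)/2}\le(2M)^{5p}.
\]
Separate the even and odd indices, using $(x+y)^p\le2x^p+2y^p$. Within each class use $(\sum x_i)^p\le(\sum x_i^{p/2})^2$ and expand the square. This yields
\[
V_{M\ell}\le2M^{1-p}(2M)^{p(p-1)\kappa'}V_\ell+2M^{2}(2M)^{5p}.
\]
The power of $M$ in the first coefficient is $(p-1)(p\kappa'-1)<0$. Choose $M$ so that this coefficient is at most $1/2$, and iterate.
\end{proof}

\begin{lemma}[Merging]\label{merge}
For every $\epsilon>0$ there is an integer $K_1$, depending only on $\K$ and $\epsilon$, such that for all sensors, all priors, all $L\ge1$ and all $t'\ge t+K_1L$,
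\[
\E^\mu\|\pi_{t'}^\mu-\pi_{t'}^\nu\|_L\le\epsilon+2\sqrt{2(D^Y_{t'}-D^Y_t)} .
\]
\end{lemma}
\begin{proof}
By restarting, the chain rule and Jensen's inequality, it suffices to treat $t=0$. Write $n=t'$.

Let $J\ge1$ be an integer and let $\Lambda\ge3$ be a power of $M$; both are chosen below. Let $\ell_J$ be the least number $j_0M^i$ that is at least $L$. Put $\ell_i=\Lambda^{J-i}\ell_J$ for $1\le i\le J$, and $\ell_{J+1}=0$. With $K_1=3j_0M\Lambda^{J-1}$ we have $n\ge3\ell_1$. Define
\[
B_i=(n-3\ell_i,\,n-2\ell_i]\quad(1\le i\le J),\qquad t_i=n-3\ell_{i+1}\quad(0\le i\le J).
\]
Then $\ell_i\le t_i-\max B_i\le2\ell_i$. Lemma~\ref{moment} and \eqref{growth} give $\E S_{B_i}(t_i)^p\le2V$.

The variables $d_i=S_{B_i}(t_i)-1$ are martingale differences for the filtration $(\F_{t_i})$. The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum d_i|^p\le2\sum\E|d_i|^p$ for martingale differences and $1\le p\le2$. Hence
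\[
\E\Bigl|\frac1J\sum_{i=1}^Jd_i\Bigr|\le(4V+2)^{1/p}J^{1/p-1}.
\]
Given $\F_{t_i}$, the ratio $S_{B_i}(n)/S_{B_i}(t_i)$ has mean one. So \eqref{growth} with $v=2$ gives
\[
\E|S_{B_i}(n)-S_{B_i}(t_i)|\le\Bigl(\bigl(1-\tfrac{3}{2\Lambda}\bigr)^{-2}-1\Bigr)^{1/2}.
\]
Choose $J$ and $\Lambda$ so that each of the last two bounds is at most $\epsilon/8$.

Let $\bar Q^\mu$ be the mixture of the $Q_k^\mu$ obtained by choosing $i$ uniformly and then $k$ uniformly in $B_i$. Its likelihood ratio up to time $n$ is $J^{-1}\sum_iS_{B_i}(n)$, so $\|P^\mu-\bar Q^\mu\|\le\epsilon/4$. With the same mixing weights, $\|P^\nu-\bar Q^\nu\|\le\epsilon/4$.

Now restrict all laws to $(y_{[1:n]},w_{[n-L+1:n]})$. Every $k$ in the mixture is at most $n-L$. By \eqref{same}, $\|Q_k^\mu-Q_k^\nu\|$ is then the distance between the laws of $y_{[1:k]}$ under $P^\mu$ and $P^\nu$, which is at most $\sqrt{2D_n^Y}$. Thus $\|P^\mu-P^\nu\|\le\epsilon/2+\sqrt{2D_n^Y}$, and \eqref{semi} finishes the proof.
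\end{proof}

\subsection{From Merging to Stability}
Lemma~\ref{merge} is useful on intervals where the observations do little to distinguish the priors. The total $D_n^Y$ may be of order $\log n$, so we need two pigeonhole arguments to find such an interval near the final time.

\begin{prop}\label{pigeon}
For every $\eta>0$ there is $K_2$, depending only on $\K$ and $\eta$, such that $\Phi_{n,m}(\mu,\nu)\le\eta$ for every sensor whenever
\[
K:=n/m\ge K_2\qquad\text{and}\qquad D_n(\mu,\nu)\le2A\log K .
\]
\end{prop}
\begin{proof}
Fix $\epsilon\in(0,1)$ and take $K_1$ from Lemma~\ref{merge}. Put $M_1=\lceil\epsilon^{-2}\rceil$ and $\Lambda=K_1M_1+1$.

\emph{Step 1.} We claim that, for any priors and any integers $n,m,R\ge1$ with $m\Lambda^R\le n$,
\begin{equation}\label{geo}
\Phi_{n,m}\le(2+2\sqrt{2A})\,\epsilon+4\sqrt{2D_n/R}.
\end{equation}
On one of the $R$ intervals $(n-m\Lambda^{j+1},\,n-m\Lambda^j]$, $0\le j<R$, the function $D^Y$ increases by at most $D_n/R$. Let $t$ be its right endpoint and $L=M_1(n-t)$. The interval has length $K_1L$, so Lemma~\ref{merge} gives
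\[
\E^\mu\|\pi_t^\mu-\pi_t^\nu\|_L\le\epsilon+2\sqrt{2D_n/R}.
\]
Lemma~\ref{basic}(a,b) gives $e_L(n-t,m)\le2\sqrt{2A/M_1}$. Now \eqref{geo} follows from Lemma~\ref{basic}(d).

\emph{Step 2.} Let $R'=\lceil(\log K)^2\rceil$ and $L=\lfloor n/(2K_1R')\rfloor$. For large $K$ we have $L\ge1$ and $n/L\le4K_1R'$. The interval $[0,n/2]$ contains $R'$ consecutive intervals of length $K_1L$. On one of them, with right endpoint $t$, the function $D^Y$ increases by at most $2A/\log K$. Lemmas~\ref{merge} and~\ref{basic}(d) give
\[
\Phi_{n,m}\le2\epsilon+8\sqrt{A/\log K}+e_L(n-t,m).
\]
Every pair of priors counted in $e_L(n-t,m)$ satisfies
\[
D_{n-t}\le A\log(1+4K_1R')=O(\log\log K).
\]
Since $(n-t)/m\ge K/2$, we can apply \eqref{geo} to these pairs with $R=\lfloor\log(K/2)/\log\Lambda\rfloor$. Hence $\Phi_{n,m}\le(4+2\sqrt{2A})\epsilon+o(1)$ as $K\to\infty$, uniformly in everything else. As $\epsilon$ is arbitrary, the proposition follows.
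\end{proof}

Together with Lemma~\ref{basic}(a), this already shows that $e(n,m)\to0$ for each $m$. To get a rate, we first show that a block is forgotten in a time proportional to its length.

\begin{prop}\label{linear}
There is an integer $K_3$ such that $e(K_3L,L)\le1/8$ for all $L\ge1$.
\end{prop}
\begin{proof}
Take $K_2$ from Proposition~\ref{pigeon} with $\eta=1/16$, and an integer $K\ge\max(2K_2,13)$. We prove by induction that $e(KL,L)\le1/8$ when $L$ is a power of $4$. For $L=1$ this follows from $D_K\le A\log(3K)\le2A\log K$.

Assume it holds for $L$. For $i\in\{2,3\}$, priors with $\|\mu-\nu\|_L=0$ satisfy
\[
D_{iKL}\le A\log(1+3K)\le2A\log(K/2).
\]
Proposition~\ref{pigeon} therefore gives $e_L(iKL,4L)\le1/16$. Applying Lemma~\ref{basic}(d) twice with $t=KL$,
\[
e(3KL,4L)\le2\cdot\tfrac18+\tfrac1{16}=\tfrac5{16},\qquad
e(4KL,4L)\le\tfrac5{16}\cdot\tfrac18+\tfrac1{16}<\tfrac18 .
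\]
This completes the induction. Since $e(n,m)$ is nonincreasing in $n$ and nondecreasing in $m$, the value $K_3=4K$ works for all $L$.
\end{proof}

\begin{theorem}\label{stab}
Suppose Assumption~\ref{reg} holds and $\kappa<1$. There is $\theta>0$, depending only on $\K$, such that $e(n,1)\le5n^{-\theta}$ for all $n\ge1$.
\end{theorem}
\begin{proof}
Write $E_j=e(2^j,1)$. Let $n=2^j$ and $\|\mu-\nu\|_L=0$, and couple $a\sim\mu$ with $b\sim\nu$ so that $a\sim_Lb$. Let $P_t$ be the law of $(y_{[1:n]},w_n)$ when the noise evolves from $a$ for $t$ steps and then continues from the past $bw_1\cdots w_t$. Thus $P_0=P^\nu$ and $P_n=P^\mu$.

For $s<t$, the difference $P_t-P_s$ has the form in Lemma~\ref{basic}(c). Here $\Sigma_t$ is the difference of two laws of $(bw_1\cdots w_t,\,y_{[1:t]})$. Their relative entropy is at most $\sum_{i=s}^{t-1}\chi^2_{L+i}\le A(t-s)/L$. Therefore
\[
[P_t-P_s]\le\sqrt{2A(t-s)/L}\;e(n-t,1).
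\]
Summing along the times $t$ with $n-t=2^j,2^{j-1},\dots,1,0$ gives
\[
e_L(2^j,1)\le\sqrt{2A/L}\,\Bigl(2+\sum_{i<j}2^{i/2}E_i\Bigr).
\]

Choose an integer $M_2$ with $6\sqrt{2A/M_2}\le1/4$, and an integer $l\ge4$ with $2^l\ge K_3M_2+1$. Apply Lemma~\ref{basic}(d) with $L=M_22^j$ and $t=K_3L$. By Proposition~\ref{linear} and monotonicity,
\begin{equation}\label{rec}
E_{j+l}\le\frac18E_j+\frac1{24}\Bigl(2^{1-j/2}+\sum_{i<j}2^{(i-j)/2}E_i\Bigr).
\end{equation}
Put $\theta=1/l\le1/4$. The bound $E_i\le4\cdot2^{-\theta i}$ is trivial for $i<l$. If it holds for all $i\le j$, then the bracket in \eqref{rec} is at most
\[
4\cdot2^{-\theta j}\Bigl(\frac12+\sum_{i\ge1}2^{-i/4}\Bigr)\le24\cdot2^{-\theta j}.
\]
Hence $E_{j+l}\le2\cdot2^{-\theta j}=4\cdot2^{-\theta(j+l)}$, and the bound holds for all $i$. Monotonicity then gives $e(n,1)\le4\cdot2^\theta n^{-\theta}\le5n^{-\theta}$.
\end{proof}

\section{Near Optimality of Window Controllers}\label{sec:ctrl}
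We now return to the plant. For any policy, the variables $y_t=(u_t,x_{t+1})$ form a sensor once the earlier history is frozen. In \eqref{bayes} we can take $\lambda_t$ to be a regular conditional law of $w\sim\lambda$ given $f(x_t,u_t,w)=x_{t+1}$. The update therefore does not depend on the policy.

Fix $N\ge1$ and a measurable rule $\varrho$ that assigns to $(x_{n-N},u_{n-N},x_{n-N+1})$ a law for $\bar w_{n-N}$. Update this law by \eqref{bayes} along the remaining $N-1$ transitions in the window, and then apply $\K$. The result is an estimate $\hat\pi(I_n^N)$ of the law of $w_n$. This covers the window filters of \cite{LK}, for every choice of their priors.

The \emph{window model} is the Markov decision process on windows in which $x_{n+1}=f(x_n,u_n,w)$ with $w\sim\hat\pi(I_n^N)$. An \emph{optimal selector} is a measurable minimizer $\gamma^N$ in its Bellman equation, for a bounded measurable solution $\hat J$. One exists when $\mathbb U$ is finite.

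\begin{theorem}\label{ctrl}
Suppose Assumption~\ref{reg} holds and $\kappa<1$, and let $\theta$ be as in Theorem~\ref{stab}. For every plant, policy and rule $\varrho$, and all $n\ge N\ge1$,
\begin{equation}\label{winerr}
\E\bigl\|P(w_n\in\cdot\mid I_n)-\hat\pi(I_n^N)\bigr\|\le5N^{-\theta}.
\end{equation}
Every optimal selector of the window model satisfies
\begin{equation}\label{lossbd}
\mathcal L_N(\gamma^N)\le\frac{10\,\beta\|c\|_\infty}{(1-\beta)^2}\,N^{-\theta}.
\end{equation}
\end{theorem}
\begin{proof}
Condition on $I_{n-N+1}$. Let $\mu$ be the true conditional law of $\bar w_{n-N}$, and let $\nu$ be the law assigned by $\varrho$. The next $N-1$ transitions, followed by one constant observation, form a sensor. So the left side of \eqref{winerr} is at most $e(N,1)$.

The loss bound follows by a standard comparison of Bellman equations, as in \cite{KY23,LK}. For $t\ge n$ put
\[
\Delta_t=c(x_t,u_t)+\beta\hat J(I_{t+1}^N)-\hat J(I_t^N),
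\qquad \delta_N=5\beta\|\hat J\|_\infty N^{-\theta}.
\]
The action $u_t$ is independent of $w_t$ given $I_t$. By \eqref{winerr} and the Bellman equation, $\E\Delta_t\ge-\delta_N$ under every policy, and $\E\Delta_t\le\delta_N$ if $u_t=\gamma^N(I_t^N)$. Moreover,
\[
\sum_{t\ge n}\beta^{t-n}\E\Delta_t=J_n(\gamma^0,\gamma)-\E\hat J(I_n^N),
\]
and the last term depends only on $\gamma^0$. Hence $\mathcal L_N(\gamma^N)\le2\delta_N/(1-\beta)$. Finally, $\|\hat J\|_\infty\le\|c\|_\infty/(1-\beta)$.
\end{proof}

\section{Failure above the Threshold}\label{sec:fail}
We construct a noise whose observable part allows the increments of a hidden bit sequence to be decoded over arbitrarily long horizons. A controller that once learned a hidden bit can then keep track of it, while a window controller cannot.

\subsection{Construction of the Noise}
Fix $1<\alpha<\kappa_0$ and a small $\eta>0$. Let $q\ge1/\eta$ be prime, let $\rho=1+\eta$, and choose an integer $d$ with $\rho^{-d/2}\le\eta$. For $j\ge0$ define
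\[
L_j=L_0\rho^j,\qquad b_j=\frac{\alpha\log\rho}{L_j},\qquad a_j=\Bigl(\frac{4d\,b_j}{q}\Bigr)^{1/2}.
\]
Take $L_0\ge1$ so large that $q\sum_ja_j\le\eta$. Note that $a_{j+d}\le\eta a_j$. The last parameter, $\epsilon\in(0,1/2)$, is chosen after all the others.

The noise symbol is $w_t=(\sigma_t,o_t)$, with \emph{public part} $o_t=(s_{2t-1},s_{2t},z'_t,\iota_t,z_t)$. The bits $\sigma_t\in\{0,1\}$, the seeds $s_i\in\mathbb F_q$ and the channel indices $\iota_t\in\mathbb Z/d\mathbb Z$ are independent and uniform. Put $\tau_t=\sigma_t\oplus\sigma_{t-1}$. The bit $z_t'$ is $\tau_t$, flipped independently with probability $\epsilon$. Regarding bits as elements of $\mathbb F_q$, define the hashes
\[
H_{t,j}(\tau)=\sum_{0\le i<L_j}s_{2t-i}\,\tau_{t-i}\in\mathbb F_q .
\]
Given all these variables, the $z_t\in\mathbb F_q$ are independent. If $\iota_t=\iota$, the density of $z_t$ with respect to the uniform law is
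\begin{equation}\label{pz}
p_{t,\iota}(z)=1+\sum_{j\equiv\iota\ (\mathrm{mod}\ d)}a_j\,\psi\bigl(z-H_{t,j}(\tau)\bigr),
\qquad\psi(z)=q\one\{z=0\}-1 .
\end{equation}
This description defines both a stationary process and its kernel $\K$.

Write $\|\cdot\|_2$ for the $L^2$ norm under the uniform law on $\mathbb F_q$. Then
\begin{equation}\label{psi}
\|\psi\|_2\le\sqrt q,\qquad\|\psi(\cdot-H)-\psi(\cdot-H')\|_2=\sqrt{2q}\quad(H\ne H').
\end{equation}
All densities below take values in $[1-\eta,1+\eta]$. For two such densities, with the integral taken under the uniform law,
\begin{equation}\label{hel}
\frac{\|p-p'\|_2^2}{8(1+\eta)}\le1-\int\sqrt{pp'}\le\frac{\|p-p'\|_2^2}{8(1-\eta)}.
\end{equation}

Define $\varphi(k)=\sum_{j:L_j>k}b_j$ and $\Psi(n)=\sum_{k=0}^{n-1}\varphi(k)$. Summing the geometric series gives
\begin{equation}\label{Psi}
\varphi(k)\le\frac{\alpha\rho}{k},\qquad
\Psi(n)=\sum_jb_j\min(n,\lceil L_j\rceil)=\alpha\log n+O(1).
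\end{equation}

\begin{lemma}\label{kernel}
The kernel $\K$ satisfies Assumption~\ref{reg}, has $\kappa\le\alpha(1+\eta)/(1-\eta)^3$, and has exactly one stationary law.
\end{lemma}
\begin{proof}
The kernel is bounded away from zero. Consider two pasts that share their last $k\ge1$ symbols. They give the same law to $(\sigma_t,s_{2t-1},s_{2t},z'_t,\iota_t)$. For each value of this vector, they also give the same hashes at all scales $L_j\le k$. Thus $r_k\le q(1-\eta)^{-1}\sum_{L_j>k}a_j\to0$.

In channel $\iota$, let $j$ be the least index with $j\equiv\iota$ and $L_j>k$. By \eqref{psi}, the two densities differ by at most $\sqrt{2q}\,a_j/(1-\eta)$ in $L^2$. Averaging \eqref{hel} over $\iota$ gives $h_k\le(1-\eta)^{-3}\varphi(k)$, and \eqref{Psi} bounds $\kappa$.

Finally, $\K$ depends on the past only through the bits $\sigma_t$ and the seeds. These are independent and uniform under any law consistent with $\K$, so the stationary law is unique.
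\end{proof}

\subsection{Decoding the Hidden Increments}

\begin{prop}\label{decode}
Let $\eta$ be sufficiently small in terms of $\alpha$. For every $\delta>0$ and all sufficiently small $\epsilon$, the following holds for every $n\ge1$: some function of $o_{[1:n]}$ equals $\tau_{[1:n]}$ with probability at least $1-\delta$.
\end{prop}
\begin{proof}
For a candidate $\tau'\in\{0,1\}^n$, let $\tilde p^{\,\tau'}_{t,\iota}$ be the density \eqref{pz} with $\tau'$ in place of $\tau$ and with only the scales $L_j\le t$ retained. It involves only $\tau'_{[1:t]}$ and seeds contained in $o_{[1:t]}$. The decoder maximizes
\[
\ell(\tau')=\prod_{t=1}^n\tilde p^{\,\tau'}_{t,\iota_t}(z_t)\;
\epsilon^{\,z'_t\oplus\tau'_t}(1-\epsilon)^{1-(z'_t\oplus\tau'_t)} .
\]
Condition on the whole sequence $\sigma$. The error probability is at most $\sum_{\tau'\ne\tau}\E\sqrt{\ell(\tau')/\ell(\tau)}$.

Fix $\tau'$, and let $i_1<\dots<i_m$ be the positions where it differs from $\tau$. Given the seeds, the factors of $\ell$ are independent. Those containing $z'_t$ contribute $(2\sqrt{\epsilon(1-\epsilon)})^m\le(2\sqrt\epsilon)^m$. The factor containing $(\iota_t,z_t)$ contributes
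\[
F_t=\frac1d\sum_\iota\int p\,\sqrt{\tilde p'/\tilde p},
\qquad p=p_{t,\iota},\quad\tilde p=\tilde p^{\,\tau}_{t,\iota},\quad\tilde p'=\tilde p^{\,\tau'}_{t,\iota}.
\]
For $t<i_1$ we have $F_t=1$. For $t\ge i_1$, let $i(t)$ be the last error position not exceeding $t$, and put $k=t-i(t)$.

\emph{Step 1: one time step.} The hashes of $\tau$ and $\tau'$ agree at all scales $L_j\le k$. If channel $\iota$ has no index with $k<L_j\le t$, its integral equals $1$. Otherwise let $j$ be the least such index, and let $\mathcal J_t$ collect these indices over all channels. Put $\mathsf I_{t,j}=\one\{H_{t,j}(\tau')\ne H_{t,j}(\tau)\}$.

The scales dropped from $p$ in this channel have index at least $j+d$. By \eqref{psi} and $a_{i+d}\le\eta a_i$,
\[
\sqrt{2q}\,a_j(1-2\eta)\,\mathsf I_{t,j}\le\|\tilde p'-\tilde p\|_2\le\frac{\sqrt{2q}\,a_j}{1-\eta},
\qquad\|p-\tilde p\|_2\le\frac{\eta\sqrt q\,a_j}{1-\eta}.
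\]
Using \eqref{hel} and the Cauchy--Schwarz inequality,
\begin{align*}
\int p\sqrt{\tilde p'/\tilde p}
&=\int\sqrt{\tilde p\,\tilde p'}+\int(p-\tilde p)\bigl(\sqrt{\tilde p'/\tilde p}-1\bigr)\\
&\le1-\frac{\|\tilde p'-\tilde p\|_2^2}{8(1+\eta)}+\frac{\|p-\tilde p\|_2\,\|\tilde p'-\tilde p\|_2}{2(1-\eta)}
\le1-\frac{qa_j^2}{4}\,(\mathsf I_{t,j}-C\eta),
\end{align*}
where $C$ is an absolute constant. Hence
\[
0\le F_t\le\bar F_t:=1-\sum_{j\in\mathcal J_t}b_j(\mathsf I_{t,j}-C\eta).
\]

\emph{Step 2: averaging over the seeds.} For $j\in\mathcal J_t$, the difference $H_{t,j}(\tau')-H_{t,j}(\tau)$ equals $\pm s_{t+i(t)}$ plus a combination of seeds of smaller index. So $\bar F_t$ depends only on seeds of index at most $t+i(t)$. Given the seeds of smaller index, each $\mathsf I_{t,j}$ has mean $1-1/q$.

The index $t+i(t)$ is strictly increasing in $t$, so we can take these conditional expectations one at a time, starting from $t=n$. Also $\sum_{j\in\mathcal J_t}b_j\ge(1-\eta)(\varphi(k)-\varphi(t))$, because $b_{j+d}\le\eta b_j$. With $\vartheta=(1-\eta)(1-\eta-C\eta)$, we obtain
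\[
\E\prod_{t=1}^nF_t\le\exp\Bigl(-\vartheta\sum_{t=i_1}^n\bigl(\varphi(t-i(t))-\varphi(t)\bigr)\Bigr).
\]
Take $\eta$ so small that $\alpha':=\vartheta\alpha>1$.

\emph{Step 3: summing over error patterns.} Put $i_0=0$, $i_{m+1}=n+1$, and $n_l=i_{l+1}-i_l$ for $0\le l\le m$. The sum in the last exponent equals $\sum_{l=0}^m\Psi(n_l)-\Psi(n+1)$. By \eqref{Psi},
\[
\E\prod_{t=1}^nF_t\le C_1^{m+2}\,(n+1)^{\alpha'}\prod_{l=0}^mn_l^{-\alpha'},
\]
where $C_1$ does not depend on $n$, $m$ or $\epsilon$.

Let $C_2=2^{\alpha'+1}\sum_{i\ge1}i^{-\alpha'}$, which is finite because $\alpha'>1$. For every $n'\ge2$ we have $\sum_{0<i<n'}i^{-\alpha'}(n'-i)^{-\alpha'}\le C_2(n')^{-\alpha'}$. By induction, the sum of $\prod_ln_l^{-\alpha'}$ over positive integers $n_0,\dots,n_m$ with total $n+1$ is at most $C_2^m(n+1)^{-\alpha'}$. The error probability is therefore at most
\[
C_1^2\sum_{m\ge1}\bigl(2C_1C_2\sqrt\epsilon\bigr)^m .
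\]
This bound is independent of $n$ and tends to zero with $\epsilon$.
\end{proof}

\subsection{A Plant that Defeats Every Window}

\begin{theorem}\label{fail}
Let $\kappa_0>1$ and $\delta\in(0,1/2)$. There is a kernel on a finite alphabet that satisfies Assumption~\ref{reg}, has $\kappa\le\kappa_0$, and has a unique stationary law, together with a plant with finitely many states, three actions and a $\{0,1\}$-valued cost, such that the following hold for every $N\ge1$.
\begin{enumerate}
\item[(a)] Under one fixed policy, for all $n\ge N+2$ and every estimate $\hat\pi$ based on $I_n^N$,
\[
\E\|P(w_n\in\cdot\mid I_n)-\hat\pi(I_n^N)\|\ge1-2\delta .
\]
\item[(b)] For every $\beta\in(0,1)$, every window controller $\phi$ of length $N$ has $\mathcal L_N(\phi)\ge\beta(\frac12-\delta)$. This includes randomized and time-varying controllers.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\eta$ small enough for Proposition~\ref{decode} and for Lemma~\ref{kernel} to give $\kappa\le\kappa_0$. Then take $\epsilon\le\delta/2$ so small that decoding fails with probability at most $\delta/2$.

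The \emph{target} $T_t=\sigma_t\oplus z_t'$ is a function of $w_t$. It equals $\sigma_{t-1}$, flipped with probability $\epsilon$ independently of the past. Let $\mathbb U=\{0,1,*\}$ and
\[
x_{t+1}=\bigl(o_t,\ \one\{u_t\ne T_t\}\bigr).
\]
The cost is the second coordinate of the state, and $x_0$ is arbitrary. Any action $u_t\in\{0,1\}$ reveals $T_t$, and hence $\sigma_t$. The action $*$ reveals only $o_t$.

Let $\gamma^0$ play $0$ at time $0$ and $*$ afterwards, and fix $n\ge N+2$. The history $I_n$ contains $\sigma_0$ and $o_{[1:n-1]}$. With $\hat\tau$ the decoded increments, put
\[
\hat T=\sigma_0\oplus\hat\tau_1\oplus\dots\oplus\hat\tau_{n-1}.
\]
Then $P(\hat T\ne T_n)\le\delta$.

On the other hand, $I_n^N$ is a function of the public parts alone. Flipping every $\sigma_t$ preserves the stationary law and all public parts, and it flips both $T_n$ and $\hat T$. So each of $T_n$ and $\hat T$ is a fair bit independent of $I_n^N$.

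Consider the set of noise symbols whose target is $\hat T$. Its expected mass is at least $1-\delta$ under $P(w_n\in\cdot\mid I_n)$, and exactly $1/2$ under $\hat\pi(I_n^N)$. This proves (a).

For (b), let $\gamma$ play $\hat T$ at time $n$. At each later time $t$ it plays $\sigma_{t-1}$, which the preceding action has revealed. The expected cost at time $n+1$ is at most $\delta$ under $\gamma$, and at least $1/2$ under $\phi$. At each later time it equals $\epsilon$ under $\gamma$, and no policy does better. The costs at time $n$ coincide. Hence $J_n(\gamma^0,\phi)-J_n(\gamma^0,\gamma)\ge\beta(\frac12-\delta)$.
\end{proof}

\begin{remark}
The failure is caused by conditioning. Without observations, this noise forgets its initial past. Giving two copies the same new bits $\sigma_t$ and seeds shows that the laws of $w_n$ under any two priors are within $O(n^{-1/2})$.
\end{remark}

\section{Learning}\label{sec:learn}
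Let $\mathbb X$ and $\mathbb U$ be finite, and run Q-learning with $I_t^N$ as the state. Building on \cite{KY24}, Leon and Kara \cite[Sec.~IV]{LK} give ergodicity, exploration and step-size conditions under which the iterates converge almost surely to the optimal Q-function of a window model. The rule $\varrho$ of that model is determined by the exploration policy. Theorem~\ref{ctrl} is uniform in $\varrho$, so it applies directly.

\begin{corollary}
Suppose Assumption~\ref{reg} holds and $\kappa<1$. Whenever the iterates converge to the optimal Q-function of a window model, every greedy policy for the limit satisfies \eqref{lossbd}.
\end{corollary}

For the system of Theorem~\ref{fail}, no learning method that returns a window controller can have loss tending to zero, whatever the amount of data.

\section{Conclusion}
For noise kernels satisfying Assumption~\ref{reg}, the condition $\limsup kh_k<1$ makes window controllers near optimal for every plant whose window model has an optimal selector, and the constant $1$ cannot be increased. The admissible range includes all square summable variations and extends to variations of order $k^{-1/2}$. Three questions remain open: the behavior at $\kappa=1$, the best exponent $\theta$ below the threshold, and whether Theorem~\ref{fail} extends from windows to arbitrary finite-state controllers.

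\end{document}
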